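# Optimal orders of monotone schemes for the Hamilton-Jacobi equation of a planar differential-algebraic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the discounted optimal control of an index 2 system with two state variables and one smooth constraint whose level sets are closed curves. For a Lipschitz value function, the upwind scheme of Bonnans, Chartier and Zidani has order 1/2. We determine how far this order can be raised by monotone schemes on a square grid. The stencils are arbitrary, but the schemes must be first-order consistent on affine functions, sample the cost at the nodes, and have coefficients independent of the cost. If the curvature of the level curves does not vanish, the best order is 3/4, and it is 4/5 for systems that can neither stop nor reverse. Jacobian-free schemes attain both orders. If the curvature has zeros of finite order, we find the best orders for the least favourable orientation of the grid.

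**Keywords:** optimal control, differential-algebraic system, Hamilton-Jacobi-Bellman equation, monotone schemes, lower bounds, Farey sequences.

## 1. Introduction

The subject of this paper is the accuracy that monotone schemes can reach for the Hamilton-Jacobi-Bellman (HJB) equation of a differential-algebraic control problem. For ordinary differential equations, the classical error estimates have order 1/2, see Crandall and Lions (1984), Capuzzo Dolcetta and Ishii (1984), and Bardi and Capuzzo-Dolcetta (1997). Numerical diffusion makes this order optimal for the usual narrow stencils, see Şabac (1997) for conservation laws. Bonnans, Chartier and Zidani (2003), cited below as BCZ, treated systems of index 2. Their upwind scheme uses no derivative of the constraint, and its error is $O((h+\delta)^{\gamma/2})$ in any dimension. Here $\delta$ is the space step, $h$ a fictive time step, and $\gamma$ a Hölder exponent of the value function.

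In the numerical test of BCZ, the state moves in the plane along circles. In such a problem the control selects the speed, while the constraint fixes the line of motion. The diffusion of a wide stencil is largest when this line is close to a short vector of the grid. An unconstrained system may follow such a direction for ever, but a curved constraint forces a moving state to leave it. We show that this raises the attainable order, and we compute the gain.

We work in the plane, with a smooth constraint whose level curves are closed and whose curvature vanishes to order at most $k-1$. For Lipschitz value functions the orders are the following.

| Level curves | General systems | Systems that neither stop nor reverse |
|---|---|---|
| nonzero curvature ($k=1$) | $3/4$ | $4/5$ |
| simple inflections ($k=2$) | $5/7$ | $4/5$ |
| $k\ge 3$ | $(2k+1)/(3k+1)$ | $2k/(3k-1)$ |

Each order is attained by a Jacobian-free scheme with four neighbours per node. None can be exceeded by a monotone scheme in the sense of Definition 6.1 with consistency defect $O(\delta)$, whatever its stencils. For $k=1$ this holds for every orientation of the grid. For $k\ge2$ it holds when the tangent has a rational direction at some point where the curvature vanishes to order exactly $k-1$.

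Several of our tools are borrowed. Wide monotone stencils were studied by Bonnans and Zidani (2003), and were built from the Stern-Brocot tree by Bonnans, Ottenwaelter and Zidani (2004), for second order equations. Mirebeau (2014) showed that arithmetic stencils behave much better on average over grid orientations than in the worst case; here the averaging is done by the trajectories. Cutting a curve into Farey arcs is classical in lattice point counting, see Huxley (1996). Our lower bounds read a scheme as a Markov chain, as in Kushner and Dupuis (2001) and Delarue and Lagoutière (2011). To our knowledge, the optimal orders in the table are new. Bounds that are linear in both steps are stated for finite horizon semi-Lagrangian schemes by Alla and Mayer (2026) and de Frutos and Novo (2026). By Theorem 6.1, they have no counterpart for the class of problems considered here.

Section 2 gives the hypotheses, and Section 3 studies the HJB equation along the level curves. The schemes are constructed in Section 4 and their errors are estimated in Section 5. Section 6 contains the lower bounds, and Section 7 an example.

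## 2. Framework and hypotheses

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\lambda>0$. The state $y(t)\in\mathbb R^2$ and the algebraic variable $z(t)\in\mathbb R$ satisfy

$$\dot y=f(y,z,u),\qquad g(y(t))=g(x),\qquad y(0)=x. \tag{1}$$

The value function is

$$V(x)=\inf_{u(\cdot)}\int_0^\infty \ell(y(t),z(t),u(t))\,e^{-\lambda t}\,dt, \tag{2}$$

where the controls are measurable with values in $U$. As in BCZ, the hidden constraint $g'(y)f(y,z,u)=0$ is assumed to determine $z=Z(y,u)$. We put $F(y,u)=f(y,Z(y,u),u)$ and $L(y,u)=\ell(y,Z(y,u),u)$, and we make the following hypotheses.

**H1** The function $g$ is $C^\infty$, the set $\Omega=\{|g|\le3\}$ is nonempty, compact and connected, and $g'\neq0$ on $\Omega$.

**H2** The functions $F$ and $L$ are continuous on $\Omega\times U$ and Lipschitz in $x$, uniformly in $u$.

By H1, $\Omega$ is an annulus with smooth coordinates $(s,\alpha)\in(\mathbb R/2\pi\mathbb Z)\times[-3,3]$, where $\alpha=g$. We call the level curves *leaves*. Let $\tau=(\cos\theta,\sin\theta)$ be their unit tangent, oriented by increasing $s$. The hidden constraint gives

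$$F(x,u)=a(x,u)\,\tau(x)$$

with a scalar speed $a$.

**H3** For some integer $k\ge1$, at each point of $\Omega$ one of $\partial_s\theta,\dots,\partial_s^k\theta$ is nonzero.

The case $k=1$ is that of nonvanishing curvature. Every real analytic $g$ satisfying H1 satisfies H3 for some $k$. The next hypothesis is used only where it is mentioned.

**H4** There is $a_0>0$ such that $a\ge a_0$ on $\Omega\times U$.

The exponents of the table are

$$\kappa=\frac{2k+1}{3k+1},\qquad \kappa^+=\frac{2\bar k}{3\bar k-1},\quad\text{where }\bar k=\max(k,2). \tag{3}$$

Our schemes use values of $g$, and approximate data satisfying

$$|F^h-F|+|L^h-L|\le Ch. \tag{4}$$

BCZ, Section 5.2, obtain such data without derivatives by solving $g(x+hf(x,z,u))=g(x)$ for $z$.

We write $\|\varphi\|=\sup_\Omega|\varphi|+\operatorname{Lip}\varphi$ and $a^\pm=\max(\pm a,0)$. The letters $C,c$ denote positive constants independent of $\delta$ and $h$. They depend on the cost only through its bound, its Lipschitz constant, the constant in (4), and the Hölder exponent and constant of $V$.

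## 3. The continuous problem along the leaves

Let $K(x)$ be the convex hull of $\{(a(x,u),L(x,u)):u\in U\}$. Given a function $b$ on $\Omega$, set

$$H_b(x,p)=\max_{(a,l)\in K(x)}\big(-ap-l-|a|\,b(x)\big). \tag{5}$$

Thus $b$ is a toll paid per unit of length travelled. For functions on a leaf, a prime denotes the derivative with respect to arc length. On each leaf, $V$ is the viscosity solution of

$$\lambda V+H_0(x,V')=0. \tag{6}$$

We use the following standard facts, see Bardi and Capuzzo-Dolcetta (1997), Chapters II and III. The comparison principle holds for (6), also with a continuous right-hand side. A Lipschitz function that is a subsolution almost everywhere is a viscosity subsolution, because $H_0$ is convex in $p$. Finally, $V$ is Hölder continuous.

LEMMA 3.1 *Under H1, H2 and H4, the function $V$ is Lipschitz on $\Omega$.*

*Proof.* We have $\dot s=\tilde a(s,\alpha,u)$, where $\tilde a$ lies between two positive constants. Taking $s$ as the independent variable gives

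$$V(s_0,\alpha)=\inf_{u(\cdot)}\int_0^\infty\frac L{\tilde a}\exp\Big(-\int_0^t\frac{\lambda}{\tilde a}\Big)dt,$$

with the data evaluated along $t\mapsto(s_0+t,\alpha,u(t))$. The integrand is Lipschitz in $(s_0,\alpha)$ with constant $C(1+t)e^{-ct}$. ■

The next lemma shows that a toll with small integral has little effect, even if its maximum is much larger.

LEMMA 3.2 *Assume H1 and H2. Let $\gamma\in(0,1]$ be a Hölder exponent of $V$, let $\varepsilon\in(0,1)$, and put $M=\varepsilon^{\gamma-1}$. Let $\|b\|\le M$ and $\int_\Gamma|b|\le Q$ for every leaf $\Gamma$, and set $\Theta=M\varepsilon+Q$. If $b\ge0$, or if H4 holds, there is a function $W$ on $\Omega$ such that*

$$\operatorname{Lip}W\le CM,\qquad |W-V|\le C\Theta,\qquad -C\Theta\le\lambda W+H_b(x,W')\le C\Theta. \tag{7}$$

*The last two inequalities hold in the viscosity sense on each leaf, and $C$ does not depend on $b$ or $\varepsilon$.*

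*Proof.* Let $C_V$ be the Hölder constant of $V$ and put $\tilde V(x)=\min_y(V(y)+C_VM|x-y|)$. Then $\operatorname{Lip}\tilde V\le C_VM$ and $|\tilde V-V|\le C_VM\varepsilon$.

Fix $\lambda_1>\lambda$ larger than the Lipschitz constant of $F$. Let $W$ be the value function of the convexified system with discount $\lambda_1$ and running cost $l+|a|b+(\lambda_1-\lambda)\tilde V$. Gronwall's lemma gives $\operatorname{Lip}W\le CM$. On each leaf,

$$\lambda_1W+H_b(x,W')=(\lambda_1-\lambda)\tilde V,\qquad \lambda_1V+H_0(x,V')=(\lambda_1-\lambda)V. \tag{8}$$

By the first equation, it suffices to prove that $|W-V|\le C\Theta$.

Suppose that $b\ge0$. Then $H_b\le H_0$, and comparison gives $W\ge V-C\Theta$. Since $K(x)$ is convex, the minimax theorem yields

$$H_b(x,p)=\min_{|\beta|\le b(x)}H_0(x,p+\beta).$$

On a given leaf, choose a measurable minimizer $\beta(x)$ for $p=W'(x)$. Let $\chi$ be the periodic solution of $\chi'+\chi=\beta$. It is Lipschitz, and $|\chi|\le CQ$. Almost everywhere,

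$$\lambda_1(W+\chi)+H_0\big(x,(W+\chi)'\big)\le(\lambda_1-\lambda)V+C\Theta .$$

Comparison gives $W\le V+C\Theta$.

Under H4 we have $H_b(x,p)=H_0(x,p+b)$, for $b$ of any sign. Take $\beta=b$. Then $\chi$ is $C^1$, and $W+\chi$ solves the second equation of (8) up to $C\Theta$ in the viscosity sense. Comparison gives both bounds. ■

Along a leaf, one-sided differences can be applied to a Lipschitz function without smoothing it.

LEMMA 3.3 *Let $w$ be Lipschitz on $[-\rho,\rho]$, let $K\subset\mathbb R^2$ be nonempty, compact and convex, and let $b,\nu\in\mathbb R$. Let $p_+$ and $p_-$ be convex combinations of quotients $(w(t)-w(0))/t$ with $t>0$ and $t<0$, respectively. Set $\phi(a,l)=l+|a|b-\nu$ and*

$$G(p)=\max_K(-ap-\phi),\qquad \hat G=\max_K(-a^+p_++a^-p_--\phi).$$

(i) *If $G(w')\le0$ almost everywhere, then $\hat G\le0$.*

(ii) *If $b\ge0$ and $G(w')\ge0$ in the viscosity sense on $(-\rho,\rho)$, then $\hat G\ge0$.*

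*Proof.* The numbers $p_\pm$ are averages of $w'$. In case (i) this gives $G(p_\pm)\le0$, whence $\hat G\le0$.

In case (ii), suppose that $\hat G<0$. The function $\phi$ is convex, and it is positive at the points of $K$ where $a=0$. Hence the convex hull of $\{(a,\phi(a,l)):(a,l)\in K\}$ misses the half-line $\{0\}\times(-\infty,0]$. By strict separation, the open interval $P=\{G<0\}$ is nonempty.

Fix $p\in P$. The function $w(t)-pt$ has no interior local minimum. It is therefore nonincreasing on $[0,\rho]$ or nondecreasing on $[-\rho,0]$. By symmetry we consider the first case. Almost everywhere on $(0,\rho)$ we have $w'\le p$ and $w'\notin P$, so that $w'\le\inf P$. Thus $p_+<p$ and $p_+\notin P$. Some point of $K$ then satisfies $ap_++\phi\le0<ap+\phi$. This forces $a>0$ and contradicts $\hat G<0$. ■

## 4. Construction of the schemes

Let $N\ge2$ and let $\tau$ be a unit vector. Order the primitive vectors of $\mathbb Z^2$ of length at most $N$ by their angle. A *Farey pair of order $N$* for $\tau$ consists of two consecutive ones, $e_1$ and $e_2$, such that

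$$\tau=\mu_1e_1+\mu_2e_2,\qquad\mu_1,\mu_2\ge0,\qquad|e_1|\le|e_2|.$$

Its transverse diffusion is $\sigma=\sum_i\mu_i\det(e_i,\tau)^2$.

LEMMA 4.1 *Each $e_i$ makes an angle at most $\pi/N$ with $\tau$, and*

$$\mu_i|e_i|\le1,\qquad|\det(e_1,\tau)|\le\frac2N,\qquad\sigma\le\frac4{N|e_1|^2}. \tag{9}$$

*Proof.* The triangle $0,e_1,e_2$ contains no other lattice point, so $|\det(e_1,e_2)|=1$. The vector $e_1+e_2$ lies strictly between $e_1$ and $e_2$. It is therefore longer than $N$, and $|e_2|>N/2$. The angle between $e_1$ and $e_2$ is acute, with sine at most $2/N$. This gives the bound on the angles, and also $\mu_i|e_i|\le|\tau|=1$. Finally $|\det(e_1,\tau)|=\mu_2$ and $|\det(e_2,\tau)|=\mu_1$. Hence $\sigma=\mu_1\mu_2(\mu_1+\mu_2)$, and (9) follows. ■

The nodes are the points $x_j=\delta j\in\Omega$, $j\in\mathbb Z^2$. A node is *active* if $|g(x_j)|\le2$. At an active node, finite differences of $g$ provide a unit vector $\tau_j=\tau(x_j)+O(\delta)$. Take a Farey pair of order $N_j$ for $\tau_j$, denote its transverse diffusion by $\sigma_j$, and set

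$$\rho_j=\delta N_j,\qquad D^\pm v_j=\frac1\delta\sum_{i=1}^2\mu_i\,(v_{j\pm e_i}-v_j).$$

Let $K_j$ be the closed convex hull of $\{(F^h(x_j,u)\cdot\tau_j,\,L^h(x_j,u)):u\in U\}$. For $b\in\mathbb R$ define

$$S_j^b[v]=\lambda v_j-\min_{(a,l)\in K_j}\big\{l+|a|b+a^+D^+v_j+a^-D^-v_j\big\}.$$

Our schemes have the form

$$S_j^{b_j}[v]=0\ \text{ at active nodes},\qquad\lambda v_j=\inf_uL^h(x_j,u)\ \text{ at the other nodes}. \tag{10}$$

The second equation is an artificial boundary condition, and errors will be measured on $\{|g|\le1\}$. It remains to choose $N_j$ and $b_j$.

**First scheme.** Let $\gamma\in(0,1]$ be a Hölder exponent of $V$, and take

$$\varepsilon=\delta^\kappa,\qquad N_j=\varepsilon/\delta,\qquad b_j=\varepsilon^{\gamma-2}\delta\sigma_j. \tag{11}$$

The toll $b_j$ removes any profit from moving back and forth in order to diffuse across the leaves.

**Second scheme.** Under H4, take $\gamma=1$, $\varepsilon=\delta^{\kappa^+}$, $b_j=0$ and $N_j=\mathcal N(\tau_j)$, where

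$$\mathcal N(\tau)=\max_{e\in\mathbb Z^2\setminus\{0\}}\frac4{\sqrt\varepsilon\,|e|+|\det(e,\tau)|}. \tag{12}$$

The function $\mathcal N$ is Lipschitz with constant $4/\varepsilon$, and $\varepsilon^{-1/4}\le\mathcal N\le4\varepsilon^{-1/2}$. The lower bound follows from Minkowski's theorem for the rectangle $|e\cdot\tau|\le\varepsilon^{-1/4}$, $|\det(e,\tau)|\le\varepsilon^{1/4}$. Taking $e=e_1$ in (12) and using (9), we get $\sqrt\varepsilon\,|e_1|\ge2/N_j$. Therefore

$$\sigma_j\le\varepsilon N_j. \tag{13}$$

For both schemes, $\min_jN_j\to\infty$ as $\delta\to0$, and $\delta\le\rho_j\le\sqrt\varepsilon$ for small $\delta$. In particular the stencils stay in $\Omega$. System (10) has a unique solution, since subtracting a small multiple of its residual from $v$ defines a contraction in the maximum norm.

Examining a maximum point of $v-w$ gives the *discrete comparison principle*. If $S_j^{b_j}[w]\ge-t$ at active nodes, with $t\ge0$, and $w\ge v$ at the other nodes, then $v\le w+t/\lambda$. The symmetric statement holds for subsolutions.

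We now use the curvature of the leaves.

LEMMA 4.2 *Assume H1 and H3. For a leaf $\Gamma$, $R\ge1$ and $t>0$, let $\Gamma(R,t)$ be the set of $x\in\Gamma$ such that $|\det(e,\tau(x))|\le t$ for some $e\in\mathbb Z^2$ with $0<|e|\le R$. The length of $\Gamma(R,t)$ is at most $C(t^{1/k}+Rt)$.*

*Proof.* Consider a family of intervals of length $w$ whose centres are at least $D$ apart, with $D\le1$. We claim that $\theta$ belongs to their union on a part of $\Gamma$ of length at most $C(w^{1/k}+w/D)$. We may assume $w\le D/2$.

By H3 and compactness, $\Gamma$ splits into a bounded number of arcs, on each of which $|\partial_s^i\theta|\ge c$ for some $i\le k$. The claim is clear on arcs with $i=1$. If $i\ge2$, a further bounded subdivision makes $\theta$ and $|\partial_s\theta|$ monotone. Order the intervals that meet the range of $\theta$, starting from the end where $|\partial_s\theta|$ is smallest. The preimage of the first has length at most $Cw^{1/i}$, by the sublevel set estimate for functions with $|\partial_s^i\theta|\ge c$ (see Carbery, Christ and Wright, 1999). The preimage of any other interval, measured in $s$, is at most $2w/D$ times that of the gap preceding it. This proves the claim.

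It suffices to consider primitive vectors $e$. Those with $2^n\le|e|<2^{n+1}$ have directions at least $D=4^{-n-1}$ apart. The corresponding conditions confine $\theta$ to intervals of length $w=\pi t2^{-n}$ around these directions. We apply the claim and sum over $2^n\le R$. ■

By (9), the transverse diffusion of a Farey pair of order $N$ is at most

$$\bar\sigma_N(\tau)=\max_{e\in\mathbb Z^2,\ 0<|e|\le N}\ \frac2{|e|^2}\Big(\frac4N-|\det(e,\tau)|\Big)^+ .$$

This function is bounded by $8/N$ and is Lipschitz with constant 2.

LEMMA 4.3 *Assume H1 and H3. On every leaf $\Gamma$,*

$$\int_\Gamma\bar\sigma_N(\tau)\le CN^{-1-1/k},\qquad\int_\Gamma\mathcal N(\tau)\le C\varepsilon^{-\frac12+\frac1{2\bar k}}. \tag{14}$$

*Proof.* We have $\bar\sigma_N(\tau)\le\sum_R8N^{-1}R^{-2}\mathbf 1_{\Gamma(2R,4/N)}$, where $R$ runs over $1,2,4,\dots$. By Lemma 4.2, the first integral is at most $C\sum_RN^{-1}R^{-2}(N^{-1/k}+R/N)$, which gives the first bound.

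The set where $\mathcal N(\tau)\ge R$ is contained in $\Gamma(4/(R\sqrt\varepsilon),4/R)$. Hence the second integral is at most

$$C\varepsilon^{-1/4}+C\int_{\varepsilon^{-1/4}}^{4\varepsilon^{-1/2}}\big(R^{-1/\bar k}+R^{-2}\varepsilon^{-1/2}\big)\,dR.$$

Since $\bar k\ge2$, this gives the second bound. ■

## 5. Error estimates

The usual proof of the order 1/2 regularizes in all variables. We regularize only across the leaves, and use Lemma 3.3 along them.

PROPOSITION 5.1 *Consider either scheme, with $\delta$ small and $h\le\varepsilon$, and let $v$ be its solution. Let $M$, $b$ and $\Theta\le1$ be as in Lemma 3.2, and put $\omega_j=M\delta\sigma_j/\varepsilon$. There are grid functions $\underline w$ and $\overline w$ that differ from $V$ by at most $C\Theta$ on $\{|g|\le1\}$ and satisfy $\underline w\le v\le\overline w$ at inactive nodes. At active nodes,*

$$S_j^{\,b(x_j)+\omega_j}[\underline w]\le C(\Theta+M\rho_j), \tag{15}$$

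*and, if $b\ge0$,*

$$S_j^{\,b(x_j)-\omega_j}[\overline w]\ge-C(\Theta+M\rho_j). \tag{16}$$

*The constant $C$ does not depend on $b$.*

*Proof.* Take $W$ from Lemma 3.2, let $A=1/(2\max_\Omega|\nabla g|^2)$, and define

$$W_\varepsilon(s,\alpha)=\min_{|\alpha'|\le3}\Big\{W(s,\alpha')+\frac{AM}\varepsilon(\alpha-\alpha')^2\Big\}.$$

Every minimizer satisfies $|\alpha-\alpha'|\le C\varepsilon$, and $|W_\varepsilon-W|\le CM\varepsilon$.

Fix an active node $x_j=(s,\alpha)$ and a minimizer $\alpha'$. Let $w(t)$ be the restriction of $W$ to the leaf $\alpha'$, with arc length $t$ measured from $(s,\alpha')$. Let $t_i^\pm$ be the parameter of the point of this leaf that has the same coordinate $s$ as $x_j\pm\delta e_i$. Put $d_i^\pm=g(x_j\pm\delta e_i)-\alpha$. Using $\alpha'$ as a competitor at the neighbouring nodes, we get

$$W_\varepsilon(x_j\pm\delta e_i)-W_\varepsilon(x_j)\le w(t_i^\pm)-w(0)+\frac{AM}\varepsilon\big(2(\alpha-\alpha')d_i^\pm+(d_i^\pm)^2\big). \tag{17}$$

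The vectors $e_i$ are nearly parallel to $\tau(x_j)$, so that $0<\pm t_i^\pm\le C\rho_j$. We have $\sum\mu_ie_i=\tau(x_j)+O(\delta)$ and $\sum\mu_i|e_i|\le2$. Taylor's formula therefore gives

$$\frac1\delta\sum\mu_it_i^\pm=\pm1+O(\rho_j+\varepsilon),\qquad\frac1\delta\sum\mu_id_i^\pm=O(\rho_j).$$

It also gives $|d_i^\pm|\le\delta|\nabla g(x_j)|\,|\det(e_i,\tau_j)|+C\delta|e_i|\rho_j$, whence

$$\frac A\delta\sum\mu_i(d_i^\pm)^2\le\delta\sigma_j+C\rho_j^3\le\delta\sigma_j+C\varepsilon\rho_j .$$

Set $p_\pm=\sum\mu_i(w(t_i^\pm)-w(0))\big/\sum\mu_it_i^\pm$. Then $|p_\pm|\le CM$, and (17) yields

$$D^\pm W_\varepsilon(x_j)\le\pm p_\pm+\omega_j+CM(\rho_j+\varepsilon). \tag{18}$$

We now freeze the coefficients of (7) on the arc $|t|\le C\rho_j$. On this arc, the Hausdorff distance from $K(x)$ to $K_j$ is at most $C(\rho_j+\varepsilon)$, and the subgradients of $w$ are bounded by $CM$. If $b\ge0$, Lemma 3.3 (ii) therefore applies with the set $K_j$, the toll $b(x_j)$ and $\nu=\lambda W_\varepsilon(x_j)+C(\Theta+M\rho_j)$. Together with (18), it gives (16) with $W_\varepsilon$ in place of $\overline w$.

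Let $\Phi=C_0((|g|-1)^+)^2$ and $\overline w=W_\varepsilon+\Phi$. For a large fixed $C_0$, we have $\overline w\ge v$ at inactive nodes. The function $\Phi$ is nonnegative, constant on leaves, and has a Lipschitz gradient. Thus $D^\pm\Phi(x_j)=O(\rho_j)$, and (16) holds.

For (15), take

$$\underline w=\max_{|\alpha'|\le3}\Big\{W(s,\alpha')-\frac{AM}\varepsilon(\alpha-\alpha')^2\Big\}-\Phi .$$

The same computation gives $D^\pm\underline w_j\ge\pm p_\pm-\omega_j-CM(\rho_j+\varepsilon)$, and we conclude by Lemma 3.3 (i). ■

THEOREM 5.1 *Assume H1–H3, and let $\gamma\in(0,1]$ be a Hölder exponent of $V$. For small $\delta$ and $h\le\delta^\kappa$, the solution of the first scheme satisfies*

$$\max_{|g(x_j)|\le1}|v_j-V(x_j)|\le C\delta^{\gamma\kappa}. \tag{19}$$

*Proof.* Here $\rho_j=\varepsilon$, $b_j=\omega_j$ and $M\varepsilon=\varepsilon^\gamma$. Inequality (15) with $b=0$, followed by discrete comparison, gives $v\ge V-C\varepsilon^\gamma$ on $\{|g|\le1\}$.

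For the opposite bound, let $N=\varepsilon/\delta$ and

$$b(x)=\frac{2M}N\big(\bar\sigma_N(\tau(x))+C_1\delta\big),$$

with $C_1$ so large that $b(x_j)\ge2\omega_j$. For small $\delta$ we have $\|b\|\le M$. The value of $\kappa$ gives $N^{-2-1/k}=\varepsilon$, so (14) yields $\int_\Gamma b\le CM\varepsilon$. Hence we can take $\Theta\le C\varepsilon^\gamma$. Since $S_j^b$ is nonincreasing in $b$, (16) implies $S_j^{b_j}[\overline w]\ge-C\varepsilon^\gamma$. Discrete comparison completes the proof. ■

THEOREM 5.2 *Assume H1–H4. For small $\delta$ and $h\le\delta^{\kappa^+}$, the solution of the second scheme satisfies*

$$\max_{|g(x_j)|\le1}|v_j-V(x_j)|\le C\delta^{\kappa^+}. \tag{20}$$

*Proof.* By Lemma 3.1 we can take $M=1$, and (13) gives $\omega_j\le\rho_j$. For a constant $B>1$, put $b(x)=B\delta(\mathcal N(\tau(x))+1)$. When $\delta$ is small, $b(x_j)\ge B\rho_j$ and $\|b\|\le CB\delta/\varepsilon\le1$. By (14) and the value of $\kappa^+$, we have $\int_\Gamma b\le CB\varepsilon$.

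On $K_j$ we have $a\ge a_0/2$. Therefore, for $t\ge0$,

$$S_j^t+\tfrac12a_0t\ \le\ S_j^0\ \le\ S_j^{-t}-\tfrac12a_0t .$$

We apply (16) to $b$ and (15) to $-b$. Both $S_j^0[\overline w]$ and $-S_j^0[\underline w]$ are then at least

$$\big(\tfrac12a_0(B-1)-C\big)\rho_j-CB\varepsilon,$$

where $C$ does not depend on $B$. Fix $B$ so that the coefficient of $\rho_j$ is nonnegative, and use discrete comparison. ■

## 6. Lower bounds

The lower bounds already hold for systems without control. We use two of them, written in the coordinates $(s,\alpha)$:

$$\dot s=1,\qquad\dot\alpha=0, \tag{21}$$

$$\dot s=\tfrac\lambda2\sin s,\qquad\dot\alpha=0. \tag{22}$$

If $F$ is either vector field, then $f(y,z)=F(y)+z\nabla g(y)$ realizes it as an index 2 system (1), with $Z=0$. We take costs $\ell=L(y)$ with $\|L\|\le1$. System (21) satisfies H4. The flow of (22) has Lipschitz constant $Ce^{\lambda t/2}$. In both cases $V$ is therefore Lipschitz, uniformly in $L$.

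DEFINITION 6.1 *A monotone scheme with defect $\eta$ for $F$ is a system*

$$\lambda v_j=L(x_j)+\xi_j+\sum_iw_{ji}(v_i-v_j), \tag{23}$$

*indexed by the nodes, in which the numbers $w_{ji}\ge0$ and $\xi_j\in\mathbb R$ do not depend on $L$. We require $w_{ji}=0$ if $x_j$ is inactive, and*

$$\Big|\sum_iw_{ji}(x_i-x_j)-F(x_j)\Big|\le\eta$$

*if $x_j$ is active. The error of the scheme is*

$$\mathcal E=\sup_{\|L\|\le1}\ \max_{|g(x_j)|\le1}|v_j-V(x_j)|.$$

The number and the length of the stencil vectors are unrestricted. With our boundary condition, the class contains the upwind scheme of BCZ, for which $\eta=O(h)$. It contains the semi-Lagrangian Euler scheme with linear interpolation, for which $\eta=0$. It also contains the schemes (10), for which $\eta=O(h+\delta)$.

A *rational point of type $k$* is a point of $\{|g|<1\}$ where the tangent to the leaf is parallel to a nonzero integer vector and the curvature vanishes to order exactly $k-1$. For $k=1$ this means that the curvature is nonzero.

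THEOREM 6.1 *Assume H1. For small $\delta$, every monotone scheme with defect $\eta$ satisfies the following bounds, with $c>0$ independent of the scheme.*

(i) *If there is a rational point of type $k\ge1$, and the origin of $s$ is placed there, then $\mathcal E+\eta\ge c\,\delta^{(2k+1)/(3k+1)}$ for system (22).*

(ii) *If there is a rational point of type $k\ge2$, then $\mathcal E+\eta\ge c\,\delta^{2k/(3k-1)}$ for system (21).*

(iii) *In all cases, $\mathcal E+\eta\ge c\,\delta^{4/5}$ for system (21).*

(iv) *If $w_{ji}=0$ whenever $|x_i-x_j|>N_0\delta$, with $N_0$ fixed, then $\mathcal E+\eta\ge c(N_0)\,\delta^{1/2}$ for system (21).*

We first show that an accurate scheme produces a lattice path that follows a leaf with small quadratic variation. Below, $|s|$ is the distance to $0$ in $\mathbb R/2\pi\mathbb Z$, and $\Delta$ denotes an increment along a path.

LEMMA 6.1 *Assume H1, let $|\alpha_*|<1$, and consider (21) or (22). There is a constant $B\ge1$ with the following property. Let $\delta$ be small, put $r=B(\mathcal E+\eta+\delta)$, and suppose that $r\le d\le1/2$. Then there is a finite sequence of nodes, starting with $s\in[d/8,d/2]$, whose last node is the only one with $|s|>d$, and along which*

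$$|g-\alpha_*|\le2r,\qquad\sum(\Delta g)^2\le r^2,\qquad\sum|\Delta x|^2\le r. \tag{24}$$

*For system (22), the sequence also satisfies $\sum(\Delta\sin s)^2\le dr$.*

*Proof.* Put $r_0=\mathcal E+\eta+\delta$. By subtracting the schemes for $L$ and $-L$, we see that (23) with $\xi=0$ also has error at most $\mathcal E$. We work with $\xi=0$.

Let $x^0$ be a node within $\delta$ of the point $(d/4,\alpha_*)$. For large $B$, it has $s\in[d/8,d/2]$ and $|g(x^0)-\alpha_*|\le r$. Let $X_t$ be the Markov chain with jump rates $w_{ji}$ and let $y(t)$ be the exact trajectory, both starting at $x^0$. Stop them at an independent exponential time $\zeta$ of rate $\lambda$. Then $\lambda v(x^0)=\mathbb E L(X_\zeta)$ and $\lambda V(x^0)=\mathbb E L(y(\zeta))$, so that

$$|\mathbb E L(X_\zeta)-\mathbb E L(y(\zeta))|\le\lambda r_0\|L\| \tag{25}$$

for every Lipschitz $L$. In particular,

$$\mathbb E|g(X_\zeta)-g(x^0)|\le Cr_0. \tag{26}$$

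Thus $X_\zeta$ is inactive with probability at most $Cr_0$. The drift $\bar F(x_j)=\sum_iw_{ji}(x_i-x_j)$ therefore satisfies $\mathbb E|\bar F-F|(X_\zeta)\le Cr_0$.

In what follows, sums run over the jumps before $\zeta$, and $X_-$ is the position before a jump. For a $C^1$ function $\varphi$ we have

$$\mathbb E\sum\big(\Delta\varphi-\nabla\varphi(X_-)\cdot\Delta X\big)=\mathbb E\big(\varphi-\lambda^{-1}\bar F\cdot\nabla\varphi\big)(X_\zeta)-\varphi(x^0),$$

while $\mathbb E(\varphi-\lambda^{-1}F\cdot\nabla\varphi)(y(\zeta))=\varphi(x^0)$. By (25),

$$\Big|\mathbb E\sum\big(\Delta\varphi-\nabla\varphi(X_-)\cdot\Delta X\big)\Big|\le Cr_0\big(\|\varphi\|+\|F\cdot\nabla\varphi\|\big). \tag{27}$$

The choice $\varphi(x)=|x|^2$ gives

$$\mathbb E\sum|\Delta X|^2\le Cr_0. \tag{28}$$

Next, let $\psi$ be defined by $\psi(0)=\psi'(0)=0$ and $\psi''=(2\rho)^{-1}\mathbf 1_{[-2\rho,2\rho]}$. We apply (27) to $\varphi=\psi(T)$ in two cases:

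- $T=g-g(x^0)$ and $\rho=r$. Here $F\cdot\nabla\varphi=0$.
- For system (22), $T=\sin s$ and $\rho=d$. Here $F\cdot\nabla\varphi=\frac\lambda2T\psi'(T)\cos s$, and $t\mapsto t\psi'(t)$ is Lipschitz with constant 2.

In both cases the right-hand side of (27) is at most $Cr_0$. Each summand equals $\Delta\psi(T)-\psi'(T(X_-))\Delta T$ up to $O(|\Delta X|^2)$. This expression is nonnegative, and it is at least $\min(|\Delta T|,\rho)^2/(4\rho)$ when $|T(X_-)|\le\rho$. With (28), we obtain

$$\mathbb E\sum\mathbf 1_{\{|T(X_-)|\le\rho\}}\min(|\Delta T|,\rho)^2\le C\rho r_0. \tag{29}$$

Write $g(X_{t\wedge\zeta})-g(x^0)$ as a martingale plus its compensator. Since $F\cdot\nabla g=0$, the bound on $\bar F-F$ and (28) show that the compensator has expected total variation at most $Cr_0$. By (26), the terminal value of the martingale has $L^1$ norm at most $Cr_0$. Doob's inequality gives

$$\mathbb P\Big(\sup_{t\le\zeta}|g(X_t)-g(x^0)|>r\Big)\le C/B. \tag{30}$$

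Finally, use (25) with $L=\min(1,(|s|-d)^+/d)$, for which $\|L\|\le C/d$. For (21), $L(y(t))=1$ when $1\le t\le2$. For (22), this holds when $\lambda t\ge4\log16$. Hence $X_\zeta$ lies in $\{|s|>d\}$ with probability at least $c-C/B$.

By Markov's inequality, outside an event of probability $C/B$, the sum in (28) is less than $r$ and the sums in (29) are less than $\rho r$. Since $\rho r\le\rho^2$, the truncation in (29) then has no effect. For large $B$, some path has all these properties, avoids the event in (30), and reaches $\{|s|>d\}$. We cut it at its first node in this set. ■

*Proof of Theorem 6.1.* Let $\varepsilon$ be the power of $\delta$ in the assertion to be proved. Since $\delta=o(\varepsilon)$, it suffices to show that $r\ge c\varepsilon$. We may assume that $r\le\varepsilon$.

*Assertions (i) and (ii).* Let $(0,\alpha_*)$ be the rational point, let $n_*$ be a nonzero integer vector normal to the leaf there, and put $Y(x)=n_*\cdot x$. For some $A\ne0$,

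$$Y(s,\alpha_*)-Y(0,\alpha_*)=As^{k+1}(1+o(1)),\qquad|\partial_sY(s,\alpha)|\le C(|s|^k+|\alpha-\alpha_*|). \tag{31}$$

Take the path of Lemma 6.1, with $d$ chosen as follows.

- In case (i), let $\delta=d^{3k+1}$, so that $\varepsilon=d^{2k+1}$. All steps are short by (24), so $|\Delta s|\le2|\Delta\sin s|$ and $\sum(\Delta s)^2\le Cdr$.
- In case (ii), let $\delta=d^{3k-1}$, so that $\varepsilon=d^{2k}$. Then (24) gives $\sum(\Delta s)^2\le Cr$.

In both cases $|\Delta s|=o(d)$, so the path stays in $\{|s|\le2d\}$. Moreover,

$$\delta d^{k+1}=\varepsilon^2,\qquad r=o(d^{k+1}),\qquad d^{2k}\sum(\Delta s)^2\le C\varepsilon r .$$

By (31), $Y$ changes by at least $cd^{k+1}$ between the ends of the path. Its increments belong to $\delta\mathbb Z$, and therefore

$$\sum(\Delta Y)^2\ge\delta\sum|\Delta Y|\ge c\varepsilon^2 .$$

On the other hand, (31) gives $|\Delta Y|\le C|\Delta g|+Cd^k|\Delta s|$. Hence $c\varepsilon^2\le C(r^2+\varepsilon r)$, which implies $r\ge c\varepsilon$.

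*Assertion (iii).* The closed leaf $g=0$ has a point of nonzero curvature. Place the origin of $s$ there, which does not change (21). Fix $d$, independent of $\delta$, such that the curvature of this leaf does not vanish for $|s|\le2d$. Join the nodes given by Lemma 6.1, with $\alpha_*=0$, by segments. Along this polygonal line, $\tau$ sweeps an arc of directions of length at least some $\theta_0>0$, independent of $\delta$.

Let $N=\delta^{-1/5}$, so that $N\delta=\varepsilon$ and $\delta N^{-3}=\varepsilon^2$, and let $\beta\in(0,1)$. We divide the steps $\Delta x=\delta e$ into three classes.

1. Steps with $|e|>\beta N$. By (24), their total length is at most $r/(\beta\varepsilon)$.
2. Steps with $|e|\le\beta N$ and $|\Delta g|>\beta\delta/N$. There are at most $(rN/\beta\delta)^2$ of them, so their total length is at most $r^2/(\beta\varepsilon^2)$.
3. The remaining steps. On the corresponding segments, $|\det(e,\tau)|\le C\beta/N+C\delta|e|^2\le C\beta/N$. There $\tau$ lies in a set of directions of measure at most
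$$\sum_{0<|e|\le\beta N}\frac{C\beta}{N|e|}\le C\beta^2 .$$

Since $\tau$ is Lipschitz,

$$\theta_0\le C\beta^2+\frac C\beta\Big(\frac r\varepsilon+\frac{r^2}{\varepsilon^2}\Big).$$

Fixing $\beta$ with $C\beta^2\le\theta_0/2$ gives $r\ge c\varepsilon$.

*Assertion (iv).* Construct the polygonal line in the same way. On the steps with $|\Delta g|\le\beta\delta$, the vector $\tau$ lies in a set of measure at most $C(N_0)(\beta+\delta)$. The other steps have total length at most $N_0r^2/(\beta^2\delta)$. Taking $\beta$ small gives $r^2\ge c(N_0)\delta$. ■

REMARK 6.1 *The worst cost in the definition of $\mathcal E$ may depend on $\delta$. Consider, however, a family of schemes with $\eta=O(\delta)$ and an exponent $p$ larger than the one in Theorem 6.1. The Banach-Steinhaus theorem then provides a single Lipschitz cost for which the error is not $O(\delta^p)$.*

## 7. An example

Let $k$ be odd and let

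$$g(y)=y_1^{k+1}+y_2^2-4 .$$

Hypotheses H1 and H3 hold, and $(0,2)$ is a rational point of type $k$. For Lipschitz value functions and $h=O(\delta)$, Theorem 6.1 shows that the orders in (19) and (20) are optimal. Both tend to $2/3$ as $k\to\infty$. Thus no order above $2/3$ is attainable for all polynomial constraints satisfying H1, although each of them admits such an order.

For $k=1$ the leaves are circles, as in the test of BCZ. No bounded stencil does better than order $1/2$. The first scheme reaches order $3/4$ with stencils of radius $\delta^{-1/4}$ cells. Under H4, the second reaches order $4/5$ with a radius of $O(\delta^{-1/5})$ cells on average along a circle, and at most $4\delta^{-2/5}$ cells. These orders are optimal for every constraint satisfying H1 with nonvanishing curvature, because the lowest point of the leaf $g=0$ is a rational point of type 1.

The lower bounds do not cover nonmonotone schemes, meshes fitted to the leaves, or schemes that integrate the cost along trajectories. We have not proved that (19) is sharp for $\gamma<1$, and we do not treat state spaces of dimension greater than two.
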